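# One example at a time: An exact theory of data augmentation for general data, losses and networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Data augmentation (DA) is usually explained as a regularizer, and its sharpest analyses need special losses, data or augmentations. We determine the test error of high-dimensional learning with DA under norm and moment bounds on a single augmented copy. The number of copies and their dependence are unrestricted, and we assume neither independent coordinates nor concentration of quadratic forms. The trained parameter has the same test error as a Gaussian vector, up to a polynomially small error. The mean and covariance of this vector solve three equations that involve one training example. The result covers ridge-penalized smooth convex losses, including multiclass cross-entropy. It also covers finite-width neural networks trained by full-batch or large-batch gradient descent for a logarithmic time. As an application, we show that cutout and random masking can have the same mean and expected augmentation covariance, while the variances of their estimators differ by a factor of two.

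## 1 Introduction

Training on random transformations of each example is standard practice. A quantitative theory of this practice should take a data distribution, an augmentation and a loss, and return the test error.

Lin, Kaushik, Dyer and Muthukumar [1] developed such a theory for linear models with the squared loss. They showed that DA adds a data-dependent quadratic penalty, replaced that penalty by its expectation, and bounded the error of the resulting ridge estimator. They left open arbitrary augmentations of high-dimensional data, pre-computed augmentations, the cross-entropy loss and nonlinear models.

These problems share a difficulty. The copies of one example are strongly dependent and may span many directions, and a high-dimensional model can partly fit them. Their effect is therefore neither that of new samples nor that of a fixed penalty.

We treat all copies of an example as one unit. The rest of the training set acts on this unit through a Gaussian vector $\gamma\sim\mathcal N(m,C)$ and a deterministic response matrix $R$. Requiring all examples to be consistent with one another gives closed equations for $(m,C,R)$. We prove that these equations determine the test error.

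### 1.1 Main contributions

- In Section 4.2 we prove a meta-theorem for estimating equations with DA (Theorem 1). It is non-asymptotic and uniform in the number of copies, from a single copy to on-the-fly augmentation.
- In Section 4.3 we deduce the regression and classification error for smooth convex losses (Theorem 2).
- In Section 4.4 we deduce the test error of neural networks along gradient descent, without convexity or an explicit penalty (Theorem 3).
- In Section 5 we compare pre-computed with on-the-fly augmentation, and solve the equations for stationary masks.

### 1.2 Notation

There are $n$ examples and $p$ parameters. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_1$ for the operator, Frobenius and nuclear norms. Also $\|v\|_S^2=v^\top Sv$ and $\operatorname{sym}A=(A+A^\top)/2$. For a vector field, $\nabla$ is the Jacobian.

The exponent $c>0$ and the constants in $O(\cdot)$ are absolute. The symbol $\lesssim$ hides a factor that depends only on the sequence $(B_r)$ of Assumption 1, and on $r$ or $\varepsilon$ where these appear.

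## 2 Related Work

### 2.1 Data augmentation

**DA as regularization.** Bishop [2] related noise injection to Tikhonov regularization. Later work identified feature averaging and variance reduction [3, 4]. The bounds of [1] require the empirical augmentation covariance to be close to its mean in operator norm.

**Exact results for the squared loss.** Morisset, Durmus and Hardy [5] obtain exact asymptotics for feature regression with on-the-fly DA. They assume Lipschitz concentration of the data, and an augmentation covariance whose variance in Frobenius norm is bounded. For the cutout of Section 5.2 this variance has order $p^2$. Noise injection is studied in [6, 7], and [7] also proves universality for noise-stable statistics. Gaussian designs with commuting covariances and a vanishing ridge are treated in [8].

**Other losses and nonlinear models.** The closest result for classification is that of Mallory, Huang and Austern [9]. They treat logistic regression with a fixed number of copies. They reduce to Gaussian data under a normal approximation hypothesis, and solve the Gaussian problem under a Kronecker-type condition on its covariance. For networks, [10, 11] prove benefits of particular augmentations in particular data models. We know of no earlier exact result for general augmentations with a non-quadratic loss.

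### 2.2 Exact asymptotics in high dimension

Without DA, equations like ours are known for Gaussian features [12], and they extend to data with nearly Gaussian projections [13]. Concentrated data and non-Gaussian mixtures are studied in [14, 15]. Dynamical mean-field equations for gradient methods have been proved for Gaussian designs and designs with independent entries [16, 17, 18].

Our proof begins with the leave-one-out expansion of El Karoui [19]. Combining a cavity argument with Stein's method goes back to Chatterjee [20]. The coupling in Lemma 3 is modeled on the two-time state evolution of message passing [21]. The main new steps are Lemmas 3 and 5. They give stability of the matrix equations and remove the need for structure in the coordinates of the data.

## 3 Problem Setup

### 3.1 Empirical risk minimization with data augmentation

A *view* is a pair $(Z,\ell)$, with $Z\in\mathbb R^{q\times p}$ and a loss $\ell:\mathbb R^q\to\mathbb R$ that incorporates the label. An *example* is a probability distribution $\nu$ over views, and its loss is $L(\theta)=\int\ell(Z\theta)\,d\nu$. Given i.i.d. examples $\nu_1,\dots,\nu_n$, augmented empirical risk minimization (aERM) computes

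$$\hat\theta=\arg\min_\theta\ \sum_{i=1}^nL_i(\theta)+\frac\lambda2|\theta|^2.\tag{1}$$

For a linear model with augmentation $g$, we take $Z=g(x)^\top/\sqrt n$. In terms of $w=\theta/\sqrt n$, problem (1) then minimizes the average loss plus $\lambda|w|^2/2$.

We study a more general equation, in which a view carries a vector field $\psi:\mathbb R^q\to\mathbb R^q$ in place of $\nabla\ell$:

$$F(\theta):=\Lambda\theta-b+\sum_{i=1}^n\varphi_i(\theta)=0,\qquad \varphi_i(\theta)=\int Z^\top\psi(Z\theta)\,d\nu_i.\tag{2}$$

The matrix $\Lambda$ and the vector $b$ are deterministic, and $\Lambda$ need not be symmetric. Put $S_i=\int Z^\top Z\,d\nu_i$. A superscript $(k)$ means that each $\nu_i$ is replaced by the empirical measure of $k$ independent draws from it. The value $k=\infty$ means $\nu_i$ itself.

### 3.2 Augmentations and models used in practice

| Setting | Description by views |
|---|---|
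| On-the-fly DA | $\nu$ is the law of a transformed input and label |
| Pre-computed DA | $\nu$ is uniform on the stored copies, which may be dependent |
| Consistency penalty | $Z$ stacks two copies, and $\ell$ compares their outputs |
| Multiclass linear model | $\theta=W$ and $Z\theta=Wg(x)/\sqrt n$ |
| Neural network | $\theta=(W,u)$ and $Z\theta=(Wg(x),u)/\sqrt n$ |

In the last row $W$ is the first layer and $u$ collects the remaining weights. The function $\ell$ evaluates the upper layers and the loss.

## 4 Main Results

### 4.1 Preliminaries

Moments are taken over an example and one view drawn from it.

**Assumption 1 (Inputs).** There are $\kappa\ge1$ and numbers $(B_r)_{r\ge2}$, with $B_2=1$, such that:

(a) $\|Z\|\le\kappa$ almost surely, and $\|Zu\|_{L^r}\le B_r\kappa|u|/\sqrt n$ for every fixed $u$ and integer $r\ge2$;

(b) $\mathbb P(\|\sum_iS_i^{(k)}\|>\kappa^2)\le B_rn^{-r}$ for all $k\le\infty$ and integers $r\ge3$.

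For a linear model, (a) says that $g(x)$ has norm of order at most $\sqrt n$ and light-tailed one-dimensional projections. This property is preserved by any independent random linear map of bounded norm, such as a crop, mask, rotation or blur. Part (b) only fixes the value of $\kappa$.

**Lemma 1.** Suppose (a) holds. Then (b) holds after enlarging $(B_r)_{r\ge3}$ and multiplying $\kappa^2$ by $e+\log(np)$. If $B_r\le\sqrt r$, a factor $O(1+p/n)$ suffices.

**Error metric.** For a random test pair $(X,h)$ independent of the training set, let $\operatorname{Err}(\theta)=\mathbb E_{X,h}\,h(X\theta)$. The test law may differ from the training law.

**Assumption 2 (Smoothness).** Let $K\ge\max(2,\kappa,q)$.

- The field $\psi$ is $C^4$, its derivatives of orders 1 to 4 are bounded by $K$, and $\|\psi(0)\|_{L^r}\le B_rK$.
- The matrix $X$ has at most $K$ rows and satisfies Assumption 1(a).
- The function $h$ is $C^3$, its derivatives of orders 2 and 3 are bounded by $K$, $\|\nabla h(0)\|_{L^r}\le B_rK$, and $h(0)$ is integrable.

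The squared, logistic and cross-entropy losses qualify.

**Assumption 3 (Well-posedness).** We have $\operatorname{sym}\Lambda\succeq I$, $\|\Lambda\|\le K$, $|b|\le K\sqrt n$ and $\operatorname{sym}\nabla\psi\succeq-I/(16\kappa^2)$.

We say that $Y$ *equals $Y'$ within $\epsilon$* if both are defined on an event $\mathcal E$ with $\mathbb P(\mathcal E^c)\lesssim n^{-r}$ for every $r$, and $\mathbb E[\mathbf 1_{\mathcal E}|Y-Y'|]\lesssim\epsilon$.

### 4.2 A deterministic description of DA

Call a matrix $R$ *admissible* if it is invertible and $\operatorname{sym}R^{-1}\succeq I/2$. For one example and any $\gamma\in\mathbb R^p$, there is then a unique $\vartheta$ with

$$\vartheta+R\varphi(\vartheta)=\gamma.\qquad\text{Put }\ \Xi(\gamma)=\varphi(\vartheta).\tag{3}$$

One can think of $\gamma$ as the parameter learned without this example, and of $\vartheta$ as the parameter after it is included.

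**Definition 1 (Single-example equations).** A triple $(m,C,R)$, with $C\succeq0$ and $R$ admissible, is a *solution* if

$$\Lambda m+n\,\mathbb E\,\Xi(\gamma)=b,\qquad R^{-1}=\Lambda+n\,\mathbb E\,\nabla\Xi(\gamma),\qquad C=nR\,\mathbb E[\Xi(\gamma)\Xi(\gamma)^\top]R^\top,\tag{4}$$

where $\gamma\sim\mathcal N(m,C)$ is independent of the example.

**Theorem 1 (Meta-theorem).** Under Assumptions 1–3, a solution exists, and all solutions have the same $(m,C)$. On the event $\|\sum_iS_i\|\le\kappa^2$, equation (2) has a unique root $\hat\theta$. Moreover,

$$\operatorname{Err}(\hat\theta)\quad\text{equals}\quad\mathbb E\operatorname{Err}(\gamma)\quad\text{within}\quad K^{O(1)}n^{-c}.$$

The number of views does not enter the bound. Since the dependence on $K$ is polynomial, $K$ may grow as a small power of $n$.

### 4.3 Regression and classification analysis

**Theorem 2 (Convex aERM).** Let the losses be convex and let $1/K\le\lambda\le K$. Suppose that Assumptions 1 and 2 hold with $\psi=\nabla\ell$. For $R\succ0$ and $\gamma\sim\mathcal N(m,C)$, set

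$$\vartheta=\arg\min_\theta\Big\{L(\theta)+\tfrac12\|\theta-\gamma\|_{R^{-1}}^2\Big\},\qquad\xi=\nabla L(\vartheta),\qquad H=\nabla^2L(\vartheta).$$

Then the equations

$$\lambda m=-n\,\mathbb E\xi,\qquad R^{-1}=\lambda I+n\,\mathbb E[H(I+RH)^{-1}],\qquad C=nR\,\mathbb E[\xi\xi^\top]R\tag{5}$$

have a solution, and they determine $(m,C)$. For the estimator (1), $\operatorname{Err}(\hat\theta)$ equals $\mathbb E\operatorname{Err}(\gamma)$ within $K^{O(1)}n^{-c}$.

For linear regression with test second moment $\Sigma$ and target $w^*$, the predicted mean squared error is

$$\|m/\sqrt n-w^*\|_\Sigma^2+\operatorname{tr}(\Sigma C)/n.$$

We call these two terms the bias and the variance.

For classification with logits $X\theta$ and label $y$, define the margin $M(\theta)=(X\theta)_y-\max_{j\ne y}(X\theta)_j$. Let $\mathrm{POE}(\theta)$ be the probability that $M(\theta)\le0$.

**Corollary 1 (Classification error).** In the setting of Theorem 2, for every $t\in(0,1]$,

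$$\mathbb P(M(\gamma)\le-t)-\epsilon\ \le\ \mathrm{POE}(\hat\theta)\ \le\ \mathbb P(M(\gamma)\le t)+\epsilon,$$

where the random variable $\epsilon$ equals $0$ within $(K/t)^{O(1)}n^{-c}$.

### 4.4 Neural network analysis

Now let example $i$ supply a view distribution $\nu_{i,t}$ at step $t$, with loss $L_{i,t}$. The sequences $(\nu_{i,t})_t$ are i.i.d. in $i$, and their dependence across $t$ is arbitrary. From a deterministic $\theta^0$, run

$$\theta^{t+1}=(1-\eta\lambda)\theta^t-\eta\sum_i\nabla L_{i,t}(\theta^t).\tag{6}$$

This includes gradient descent on (1) and fresh augmentations at each step. It also includes large mini-batches, by setting $L_{i,t}=0$ when example $i$ is not sampled.

The deterministic description is a Gaussian process $(\gamma^t)$ with means $m^t$ and covariances $C^{ts}$, started at $\gamma^0=\theta^0$. For an independent example, put

$$a^t=\sum_{s<t}R^{ts}\xi^s,\qquad\xi^t=\nabla L_t(\gamma^t-a^t),\qquad V^{ts}=n\,\mathbb E\frac{\partial\xi^t}{\partial\gamma^s},$$

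where $\xi^t$ is viewed as a function of $\gamma^0,\dots,\gamma^t$. The parameters follow the recursion

$$\begin{aligned}m^{t+1}&=(1-\eta\lambda)m^t-\eta n\,\mathbb E\xi^t,\qquad C^{ts}=n\,\mathbb E[a^t(a^s)^\top],\\ R^{t+1,t}&=\eta I,\qquad R^{t+1,s}=(1-\eta\lambda)R^{ts}-\eta\sum_{u=s+1}^tV^{tu}R^{us}\quad(s<t).\end{aligned}\tag{7}$$

**Theorem 3 (Non-convex training).** Suppose Assumptions 1 and 2 hold with $\psi=\nabla\ell$ at each step $t<T$, where $T\le n$. Let $0<\eta\le1$, $0\le\eta\lambda\le1$ and $|\theta^0|\le K\sqrt n$. Then $\operatorname{Err}(\theta^T)$ equals $\mathbb E\operatorname{Err}(\gamma^T)$ within

$$(KT/\eta)^{O(1)}\,e^{O(K^3\eta T)}\,n^{-c}.$$

Consider, for instance, a tanh network of fixed width and depth with the cross-entropy loss. Its upper weights may be fixed, or trained through a bounded parametrization such as $\tanh$. Suppose the augmented inputs are sub-Gaussian, with dimension and squared norm of order at most $n$. Then $K$ is a constant by Lemma 1. The error vanishes whenever $T/\eta\le n^{c'}$ and $\eta T\le c'\log n$, for some $c'=c'(K)>0$. In this scaling the first-layer preactivations can move by order one, so the theorem covers feature learning.

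## 5 Case Studies

### 5.1 Pre-computed versus on-the-fly augmentation

**Proposition 1.** Under Assumptions 1–3, $\operatorname{Err}(\hat\theta^{(k)})$ equals $\operatorname{Err}(\hat\theta)$ within $K^{O(1)}k^{-1/2}$.

For fixed $K$, the number of stored copies needed to match on-the-fly training therefore does not grow with $n$ or $p$. For any given $k$, Theorem 2 applied to $\nu^{(k)}$ gives the error itself.

### 5.2 Random masking and cutout

Let $x$ be uniform on $\{\pm1\}^p$, with $p/n$ bounded. Let the label $y$ have bounded moments of every order, and put $w^*=\mathbb E[xy]$. We use the loss $\frac12(Z\theta-y)^2$ and a fixed $\lambda>0$.

The augmentation is $g(x)=\omega\odot x$, applied on-the-fly. The mask $\omega$ is independent of $(x,y)$ and has bounded entries with mean one. Its law is invariant under cyclic shifts. Let $\mu_0,\dots,\mu_{p-1}$ be the eigenvalues of $\mathbb E\,\omega\omega^\top$, where $\mu_0$ belongs to the constant vector.

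**Corollary 2 (Stationary masks).** Let $r>0$ solve $1=\lambda r+\frac np\sum_jt_j$, where $t_j=r\mu_j/(n+r\mu_j)$. Put $\tau=nt_0/\mu_0$ and $\chi=\frac np\sum_jt_j^2$. Then $|\hat\theta/\sqrt n-w^*|^2$ differs from

$$(1-\tau)^2|w^*|^2+\frac{\tau^2}{1-\chi}\Big(\frac pn\,\mathbb Ey^2-(2t_0-\chi)|w^*|^2\Big)\tag{8}$$

by a quantity that tends to zero in probability.

We compare two masks with entries in $\{0,2\}$. *Random masking* erases each coordinate independently with probability $1/2$. *Cutout* erases a uniformly random cyclic window of length $p/2$. Both have augmentation mean $x$ and expected augmentation covariance $I$. The deterministic surrogate of [1] is therefore the same for both.

**Corollary 3 (Cutout doubles the variance).** Let $p/n\to\alpha\in(0,\infty)$ and write $s^2=\lim rp/n$. Then $t_0\to s^2/(1+s^2)$, and in the limit $\tau=t_0/\alpha$ and

| | Equation for $s$ | $\alpha\chi$ |
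|---|---|---|
| Random masking | $\alpha=\lambda s^2+t_0+s^2$ | $t_0^2$ |
| Cutout | $\alpha=\lambda s^2+t_0+s\tanh s$ | $t_0^2+\frac12(s\tanh s-s^2\operatorname{sech}^2s)$ |

If next $\lambda\downarrow0$ and then $\alpha\to\infty$, the variance is asymptotic to $\mathbb Ey^2/\alpha$ for random masking and to $2\,\mathbb Ey^2/\alpha$ for cutout.

The comparison of these augmentations in [1] concerns windows of length $O(\sqrt{n/\log p})$, so there is no conflict with it.

## 6 The good, the bad and the ugly, revisited

**The good: spectral regularization holds for all smooth convex losses.** Put $V=n\,\mathbb E[H(I+RH)^{-1}]\succeq0$. By (5), $\gamma$ has the law of $(\lambda I+V)^{-1}(Vm-n\,\mathbb E\xi+N)$, where $N\sim\mathcal N(0,n\,\mathbb E\xi\xi^\top)$. Thus aERM behaves as a deterministic linear filter applied to a Gaussian observation.

**The bad: the regularization saturates.** The contribution $H(I+RH)^{-1}$ of an example is at most $H$, and also at most $R^{-1}$. If an augmentation concentrates its variability in a few directions specific to the example, the model fits those directions. Cutout does this, and random masking does not.

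**The ugly: the mean and the expected covariance do not suffice.** By Corollary 3, no theory that summarizes an augmentation by these two quantities can be exact.

## 7 Conclusions and Future Work

Equations (4) give the test error for general per-example augmentations, for convex losses and for neural networks. The theory has the following limits.

- We have not optimized the exponent $c$.
- Theorem 2 needs $1/\lambda$, and the norm and normalized trace of the augmented input covariance, to be at most a small power of $n$. It does not reach minimum-norm interpolation or all of the regimes with $p\gg n$ in [1].
- Theorem 3 does not cover small batches, non-smooth activations, or times beyond order $\log n$.
- Augmentations that couple all examples, such as mixup, are excluded.

# Appendix

## A General Auxiliary Lemmas

We use four standard facts.

- **Monotone maps.** If $F:\mathbb R^p\to\mathbb R^p$ is continuous and $\langle F(u)-F(v),u-v\rangle\ge\mu|u-v|^2$ with $\mu>0$, then $F$ is a bijection with a $1/\mu$-Lipschitz inverse. We call such a map $\mu$-monotone.
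- **Efron–Stein and Burkholder** [22]. Let $Y$ be a function of independent variables, and let $Y_j$ not depend on the $j$th one. Then $\mathbb E|Y-\mathbb EY|^2\le\sum_j\mathbb E|Y-Y_j|^2$, also for vectors. For real $Y$ and $r\ge2$, $\|Y-\mathbb EY\|_{L^r}^2\lesssim\sum_j\|Y-Y_j\|_{L^r}^2$.
- **Powers–Størmer** [23]. For $A,B\succeq0$, $\|A^{1/2}-B^{1/2}\|_F^2\le\|A-B\|_1$.
- **Brouwer.** A continuous self-map of a nonempty closed convex set in finite dimension has a fixed point if its image is bounded.

Under Assumptions 1–3, an example and each of its $k$-view versions satisfy

$$\begin{gathered}S\preceq\kappa^2I,\qquad n\,\mathbb ES\preceq\kappa^2I,\qquad|\varphi(u)-\varphi(v)|\le K\kappa\|u-v\|_S,\\ \langle\varphi(u)-\varphi(v),u-v\rangle\ge-\|u-v\|_S^2/(16\kappa^2).\end{gathered}\tag{9}$$

Hence $\vartheta\mapsto R^{-1}(\vartheta-\gamma)+\varphi(\vartheta)$ is $\frac14$-monotone, which justifies (3). The map $\Xi$ is $C^1$, and its Jacobian is bounded by $K^{O(1)}$ uniformly over admissible $R$.

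For vectors $e$ indexed by views, and random matrices $W$, Cauchy–Schwarz gives

$$\Big|\sum_i\int Z^\top e\,d\nu_i\Big|^2\le\Big\|\sum_iS_i\Big\|\sum_i\int|e|^2d\nu_i,\qquad\|n\,\mathbb E[WZ]\|_F^2\le\kappa^2n\,\mathbb E\|W\|_F^2.\tag{10}$$

On $\mathcal E=\{\|\sum_iS_i\|\le\kappa^2\}$, the map $F$ is $\frac12$-monotone. So $\hat\theta$ exists, is unique, and satisfies $|\hat\theta|\le2|F(0)|$. By (10),

$$\|\mathbf 1_{\mathcal E}\hat\theta\|_{L^r}\lesssim K^{O(1)}\sqrt n.\tag{11}$$

Finally, Assumption 2 gives

$$|\operatorname{Err}(u)-\operatorname{Err}(v)|\le K^{O(1)}\Big(1+\frac{|u|+|v|}{\sqrt n}\Big)\frac{|u-v|}{\sqrt n}.\tag{12}$$

**Proof of Lemma 1.** The matrices $S_i^{(k)}$ are independent and positive semidefinite. Each has norm at most $\kappa^2$, and so does the expectation of their sum. The matrix Chernoff inequality [24] gives $\mathbb P(\|\sum_iS_i^{(k)}\|\ge t\kappa^2)\le p(e/t)^t$ for $t\ge e$. Take $t=e+\log(np)$.

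If $B_r\le\sqrt r$, Jensen's inequality shows that $n\|u\|^2_{S^{(k)}}$ has sub-exponential norm $O(\kappa^2)$ for each unit $u$. Apply Bernstein's inequality on a $\frac14$-net of size $9^p$. This gives the second claim, with failure probability at most $2e^{-n}$. ∎

**Proof of Proposition 1.** Given the examples, and on $\mathcal E$, the vector $F^{(k)}(\hat\theta)=\sum_i(\varphi_i^{(k)}-\varphi_i)(\hat\theta)$ is a sum of $nk$ independent centered vectors. Its conditional second moment is at most

$$\frac{\kappa^2}k\sum_i\int|\psi(Z\hat\theta)|^2d\nu_i\le\frac{2\kappa^2}k\Big(\sum_i\int|\psi(0)|^2d\nu_i+K^2\kappa^2|\hat\theta|^2\Big).$$

On $\mathcal E\cap\mathcal E^{(k)}$, monotonicity gives $|\hat\theta^{(k)}-\hat\theta|\le2|F^{(k)}(\hat\theta)|$. Now apply (11) and (12). ∎

## B Analysis of the Single-Example Equations

**Lemma 2 (Existence).** Every solution satisfies $\mathbb E|\gamma|^2+n\,\mathbb E\|\vartheta\|_S^2\le K^{O(1)}n$, and a solution exists.

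*Proof.* Put $d^2=\mathbb E|\gamma|^2$ and $a=R\Xi(\gamma)$, so that $\vartheta=\gamma-a$. By (4), $n\,\mathbb E|a|^2=\operatorname{tr}C\le d^2$. Hence $n\,\mathbb E\|\vartheta\|_S^2\le4\kappa^2d^2$.

Gaussian integration by parts and (4) give

$$n\,\mathbb E\langle\Xi,\gamma\rangle=\langle b-\Lambda m,m\rangle+\operatorname{tr}((R^{-1}-\Lambda)C),\qquad n\,\mathbb E\langle\Xi,a\rangle=\operatorname{tr}(R^{-1}C).$$

Subtracting, we obtain $n\,\mathbb E\langle\varphi(\vartheta),\vartheta\rangle=\mathbb E\langle b-\Lambda\gamma,\gamma\rangle\le|b|d-d^2$. By (9) with $v=0$, the left side is at least $-d^2/4-2K\kappa\sqrt n\,d$. Thus $d\le d_0:=4K^2\sqrt n$.

For existence, consider triples $(m,C,V)$ with $C\succeq0$ and $\operatorname{sym}V\succeq-I/2$. Then $R=(\Lambda+V)^{-1}$ is admissible. Let $\sigma(m,C)\in[0,1]$ be a continuous cutoff. It equals $1$ when $|m|^2+\operatorname{tr}C\le d_0^2$, and $0$ when this sum exceeds $2d_0^2$. Compute $\Xi$ with $\sigma\varphi$ in place of $\varphi$, and map the triple to

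$$\big(\Lambda^{-1}(b-n\,\mathbb E\Xi),\ \ nR\,\mathbb E[\Xi\Xi^\top]R^\top,\ \ n\,\mathbb E\nabla\Xi\big).$$

This map is continuous and has bounded image. To check that it is a self-map, let $H=\sigma\nabla\varphi(\vartheta)$ and $w=(I+RH)^{-1}v$. Then $\nabla\Xi\,v=Hw=R^{-1}(v-w)$, so

$$\langle v,\nabla\Xi\,v\rangle\ge\tfrac12|v-w|^2-\frac{\|w\|_S^2}{16\kappa^2}\ge-\frac{\|v\|_S^2}{8\kappa^2}.$$

Therefore $\operatorname{sym}(n\,\mathbb E\nabla\Xi)\succeq-I/8$, and Brouwer's theorem gives a fixed point. This fixed point is a solution for $\sigma\varphi$, which satisfies our assumptions. The first part of the proof then forces $\sigma=1$. ∎

**Remark 1.** The proof allows $V$ to be restricted to any linear subspace that the map preserves. Recall that $\nabla\Xi=H(I+RH)^{-1}$. If $\Lambda$ and $\nabla\varphi$ are symmetric, we may take $V$ symmetric. If $\Lambda$ is block lower triangular and $\nabla\varphi$ is strictly so, we may take $V$ strictly block lower triangular.

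**Lemma 3 (Stability).** Let $(m',C',R')$ be a solution. Fix $k\le\infty$ and any triple $(m,C,R)$ with $C\succeq0$ and $R$ admissible. Compute $\Xi$ from $\varphi^{(k)}$ and $R$, let $\gamma\sim\mathcal N(m,C)$, and define the residual

$$\epsilon=|\Lambda m+n\mathbb E\Xi-b|+\|(R^{-1}-\Lambda-n\mathbb E\nabla\Xi)C^{1/2}\|_F+(1+\|R^{-1}\|)\,\|C-nR\,\mathbb E[\Xi\Xi^\top]R^\top\|_1^{1/2}.$$

Then $\gamma$ and $\gamma'\sim\mathcal N(m',C')$ have a coupling with

$$(\mathbb E|\gamma-\gamma'|^2)^{1/2}\le K^{O(1)}\big(\epsilon+\sqrt{n/k}\big).$$

*Proof.* Use the same example in both problems, and mark the quantities of the exact solution by primes. Put $a=R\Xi(\gamma)$, $a'=R'\Xi'(\gamma')$ and $C_1=n\,\mathbb Eaa^\top$.

*Step 1: the coupling.* Write $\sqrt n\,a=C_1^{1/2}w$ with $\mathbb Eww^\top=I$. On the kernel of $C_1$, we let $w$ be an independent standard Gaussian vector. Set $\tilde a=C^{1/2}w/\sqrt n$. Then $n\,\mathbb E\tilde a\tilde a^\top=C$, and Powers–Størmer gives $n\,\mathbb E|\tilde a-a|^2\le\|C-C_1\|_1$.

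The cross-covariances $D$ of jointly Gaussian couplings of $(\gamma,\gamma')$ form a compact convex set. The map $D\mapsto n\,\mathbb E[\tilde aa'^\top]$ is continuous. It preserves this set, because $n\,\mathbb E\tilde a\tilde a^\top=C$ and $n\,\mathbb Ea'a'^\top=C'$. Choose a fixed point.

The covariance of $(\gamma,\gamma')$ is now the second moment matrix of $\sqrt n(\tilde a,a')$. In particular,

$$n\,\mathbb E|\tilde a-a'|^2\le d^2:=\mathbb E|\gamma-\gamma'|^2.$$

*Step 2: an upper bound.* By Gaussian integration by parts,

$$n\,\mathbb E\langle\Xi,\gamma-\gamma'\rangle=\langle n\mathbb E\Xi,m-m'\rangle+\mathbb E\langle(n\mathbb E\nabla\Xi)(\gamma-m),\gamma-\gamma'\rangle.$$

Replace $n\mathbb E\Xi$ by $b-\Lambda m$, and $n\mathbb E\nabla\Xi$ by $R^{-1}-\Lambda$. By Step 1, the right side becomes

$$\mathbb E\langle b-\Lambda\gamma,\gamma-\gamma'\rangle+n\,\mathbb E\langle R^{-1}\tilde a,\tilde a-a'\rangle.$$

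Then replace $R^{-1}\tilde a$ by $R^{-1}a=\Xi$. The three replacements cost at most $\epsilon d$ in total. With $v=\gamma-\gamma'-(\tilde a-a')$, we get

$$|n\,\mathbb E\langle\Xi,v\rangle-\mathbb E\langle b-\Lambda\gamma,\gamma-\gamma'\rangle|\le\epsilon d.$$

For the exact solution the same computation has no error: $n\,\mathbb E\langle\Xi',v\rangle=\mathbb E\langle b-\Lambda\gamma',\gamma-\gamma'\rangle$. Hence

$$n\,\mathbb E\langle\Xi-\Xi',v\rangle\le-d^2+\epsilon d.\tag{13}$$

*Step 3: a lower bound.* We have $v=\vartheta-\vartheta'+(a-\tilde a)$ and

$$\Xi-\Xi'=\varphi^{(k)}(\vartheta)-\varphi^{(k)}(\vartheta')+\zeta,\qquad\zeta=(\varphi^{(k)}-\varphi)(\vartheta').$$

Given $(\nu,\gamma,\gamma')$, the vector $\zeta$ is an average of $k$ independent centered vectors. So it is orthogonal to $\gamma-\gamma'$ in $L^2$. By Lemma 2, $n\,\mathbb E|\zeta|^2\le K^{O(1)}n/k$.

Since $\vartheta-\vartheta'=(\gamma-\gamma')-(a-a')$, we also have $n\,\mathbb E\|\vartheta-\vartheta'\|^2_{S^{(k)}}\le\kappa^2(2d+\epsilon)^2$. Now (9) gives

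$$n\,\mathbb E\langle\Xi-\Xi',v\rangle\ge-\frac{(2d+\epsilon)^2}{16}-K\kappa^2(2d+\epsilon)\epsilon-K^{O(1)}\sqrt{n/k}\,d.$$

Compare with (13) and solve the quadratic inequality for $d$. ∎

## C Leave-One-Out Analysis

In this section $k$ is finite, and we work only with the examples $\nu_i^{(k)}$. We merge their views into one by setting

$$Z=k^{-1/2}(Z_1;\dots;Z_k),\qquad\psi(a)=k^{-1/2}\big(\psi_j(\sqrt k\,a_j)\big)_{j\le k}.$$

Then $\varphi^{(k)}(\theta)=Z^\top\psi(Z\theta)$. The bounds on $Z$, $\psi$ and $\sum_iS_i$ hold with the same $\kappa$ and with $Kk^2$ in place of $K$. We drop the superscript $(k)$, and from now on $Z_i,\psi_i$ denote the merged view of example $i$.

Write $Y\prec y$ if $\|Y\|_{L^r}\lesssim(Kk)^{O(1)}n^\varepsilon y$ for all $r$ and all $\varepsilon>0$. This relation respects sums, products, conditional expectations and maxima of $n$ terms. By Assumption 1(a), $|Zu|\prec n^{-1/2}$ for every unit vector $u$ independent of $Z$.

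For a set $I$ of examples, let $F_I$ be the map (2) with the sum restricted to $I$. If $\|\sum_{i\in I}S_i\|\le\kappa^2$, let $\theta^I$ be its root and $G^I=\nabla F_I(\theta^I)^{-1}$. Otherwise put $\theta^I=0$ and $G^I=\Lambda^{-1}$. In both cases $\|G^I\|\le2$, and $G^I-\Lambda^{-1}$ has rank at most $nqk$.

We use the defining equations only on $\mathcal E$, where they hold for every $I$. All quantities estimated below are $\prec n^{O(1)}$, and $\mathbb P(\mathcal E^c)\lesssim n^{-r}$ for every $r$. So $\mathcal E^c$ affects no estimate, and we do not mention it again.

**Lemma 4 (Adding an example).** Add an example $(Z,\psi)$ to a set $I$ with $|I|<n$. Write $\theta,G$ for the quantities before, and $\theta^+,G^+$ for those after. Let $\mathbb E_+$ average over the new example. Put

$$\delta=\theta^+-\theta,\qquad\xi=Z^\top\psi(Z\theta^+),\qquad\Delta=\nabla F_I(\theta^+)-\nabla F_I(\theta).$$

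1. $|\delta|+|\psi(Z\theta^+)|\prec1$ and $|\delta+G\xi|\prec n^{-1/2}$.
2. $\langle u,\delta\rangle\prec n^{-1/2}$ for every unit $u$ independent of the new example. Consequently $\|\mathbb E_+\delta\delta^\top\|\prec n^{-1}$.
3. $\|\Delta\|\prec n^{-1/2}$ and $\|G^+-G\|_F\prec1$. For fixed unit vectors $u,v$, $u^\top(G^+-G)v\prec n^{-1}$.

*Proof.* (1) As in (11), $|\theta|\prec\sqrt n$, so $|Z\theta|\prec1$. Monotonicity gives $|\delta|\le2|Z^\top\psi(Z\theta)|\prec1$, and then $|\psi(Z\theta^+)|\prec1$. It follows that $\langle u,\xi\rangle\prec n^{-1/2}$ for $u$ as in (2). In particular $|Z_iG\xi|\prec n^{-1/2}$ for $i\in I$.

By Taylor's formula, $F_I(\theta-G\xi)=-\xi+\sum_iZ_i^\top e_i$ with $|e_i|\prec n^{-1}$. By (10), the sum is $\prec n^{-1/2}$. Since $F_I(\theta^+)=-\xi$, monotonicity proves (1).

(2) The first claim follows from (1) and the bound on $\langle u,\xi\rangle$. For the second, take $u$ to be a top eigenvector of $\mathbb E_+\delta\delta^\top$.

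(3) By (2), $\max_{i\in I}|Z_i\delta|\prec n^{-1/2}$, which bounds $\|\Delta\|$. The rank of $\Delta$ is at most $nqk$, so $\|\Delta\|_F\prec1$. Let $H=Z^\top\nabla\psi(Z\theta^+)Z$ and $B=H+\Delta$. Then

$$G^+-G=-G^+BG=-GBG+GBG^+BG.$$

This proves the Frobenius bound. Also $|BGv|+|B^\top G^\top u|\prec n^{-1/2}$, so $|ZG^+v|\prec n^{-1/2}$. The same holds with $G^+$ transposed. Applying these two bounds to the set $I\setminus\{i\}$ and the example $i$, we get

$$|Z_iGv|+|Z_iG^\top u|\prec n^{-1/2}\qquad(i\in I).$$

The terms $u^\top GBG^+BGv$ and $u^\top GHGv$ are $\prec n^{-1}$. For the remaining term, expand each $\nabla\psi_i(Z_i\theta^+)$ around $Z_i\theta$:

$$u^\top G\Delta Gv=\Big\langle\sum_iZ_i^\top w_i,\ \delta\Big\rangle+O_\prec(n^{-1}).$$

Here $w_i$ is $\nabla^2\psi_i(Z_i\theta)$ contracted with $Z_iG^\top u$ and $Z_iGv$, so $|w_i|\prec n^{-1}$. The vector $\sum_iZ_i^\top w_i$ is independent of the new example, and it has norm $\prec n^{-1/2}$ by (10). Part (2) finishes the proof. ∎

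From now on $I$ consists of the first $n-1$ examples, so that $\theta^+=\hat\theta$. Define

$$m=\mathbb E\hat\theta,\qquad R=\mathbb EG.$$

We have $\langle v,Gv\rangle\ge\frac12|Gv|^2\ge K^{-O(1)}|v|^2$. By Jensen's inequality, $R$ is admissible and $\|R^{-1}\|\le K^{O(1)}$. Lemma 4 and Burkholder's inequality give, for fixed unit vectors,

$$u^\top(G-R)v\prec n^{-1/2},\qquad\|\operatorname{Cov}\hat\theta\|\prec1,\qquad\operatorname{Err}(\hat\theta)-\mathbb E\operatorname{Err}(\hat\theta)\prec n^{-1/2}.\tag{14}$$

For the last bound, note that $\operatorname{Err}(\theta+\delta)-\operatorname{Err}(\theta)=\langle\nabla\operatorname{Err}(\theta),\delta\rangle+O_\prec(n^{-1})$ and $|\nabla\operatorname{Err}(\theta)|\prec n^{-1/2}$.

**The single-example map.** Let $\pi(a)$ solve $\pi+ZRZ^\top\psi(\pi)=a$. Equivalently, $\pi=a+Zw$, where $w$ is the unique root of the monotone map $R^{-1}w+Z^\top\psi(a+Zw)$. With $f=\psi\circ\pi$, we have $\Xi(\gamma)=Z^\top f(Z\gamma)$.

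For any admissible $R$ and any value $D$ of $\nabla\psi$,

$$(I+ZRZ^\top D)^{-1}=I-Z(R^{-1}+Z^\top DZ)^{-1}Z^\top D\tag{15}$$

has norm at most $K^{O(1)}$. By implicit differentiation, the derivatives of $\pi$ and $f$ of orders 1 to 4 are at most $(Kk)^{O(1)}$. Also $|f(0)|\prec1$.

Lemma 4(1) and (14) give $Z\hat\theta+ZRZ^\top\psi(Z\hat\theta)=Z\theta+O_\prec(n^{-1/2})$. Therefore

$$|Z\hat\theta-\pi(Z\theta)|+|\psi(Z\hat\theta)-f(Z\theta)|\prec n^{-1/2}.\tag{16}$$

Averaging over a fresh example, define the deterministic functions

$$\bar\Xi(v)=n\mathbb E[Z^\top f(Zv)],\qquad M_1(v)=\nabla\bar\Xi(v),\qquad M_2(v)=n\mathbb E[Z^\top f(Zv)f(Zv)^\top Z].$$

Set $V=\mathbb EM_1(\theta)$ and $C=R\,\mathbb E[M_2(\theta)]R^\top$. By Assumption 1(a), $\|V\|+\|\mathbb EM_2(\theta)\|+\|C\|\prec1$ and $\operatorname{tr}C\prec n$.

The next lemma shows that $\bar\Xi$, whose natural size is $\sqrt n$, is nearly affine along the fluctuations of $\theta$.

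**Lemma 5 (Linearization).** For $j=1,2$,

$$\mathbb E\|M_j(\theta)-\mathbb EM_j(\theta)\|_F^2\prec\sqrt n,\qquad\mathbb E|\bar\Xi(\theta)-\mathbb E\bar\Xi(\theta)-V(\theta-\mathbb E\theta)|^2\prec\sqrt n.$$

*Proof.* Remove one example from $I$ and write $\theta=\theta^-+\delta^-$. Let $\Gamma$ be the average of $\delta^-(\delta^-)^\top$ over the removed example. By Lemma 4, $\|\Gamma\|\prec n^{-1}$. By Efron–Stein, it suffices to show that each increment has second moment $\prec n^{-1/2}$.

Both $M_j$ have the form $n\mathbb E[Z^\top J(Zv)Z]$, with $J=\nabla f$ or $J=ff^\top$. Expand $J(Z\theta)$ around $Z\theta^-$. The remainder is $\prec n^{-1}$, so by (10) it contributes $\prec n^{-1/2}$ in Frobenius norm.

The linear term is $n\mathbb E[Z^\top AZ]$, where $A=\nabla J(Z\theta^-)[Z\delta^-]$. With a second independent fresh example, marked by primes, its squared Frobenius norm equals

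$$n^2\,\mathbb E\operatorname{tr}\big(A^\top(ZZ'^\top)A'(Z'Z^\top)\big).$$

Now average over the removed example first. The trace becomes a linear function of $Z\Gamma Z'^\top$. Its coefficients are $\prec n^{-1}$, because $\|ZZ'^\top\|\prec n^{-1/2}$. Since $Z$ is independent of $\Gamma Z'^\top$, we have $\|Z\Gamma Z'^\top\|\prec n^{-3/2}$. The second moment is therefore $\prec n^{2-1-3/2}=n^{-1/2}$. This proves the first claim.

The increment of $\bar\Xi(\theta)-V\theta$ is $(M_1(\theta^-)-V)\delta^-$, plus a remainder of norm $\prec n^{-1/2}$ by (10). The second moment of the main term is at most $\mathbb E[\|\Gamma\|\,\|M_1(\theta^-)-V\|_F^2]$. This is $\prec n^{-1/2}$, by the first claim and the increment bound just proved. ∎

**Lemma 6 (Response equation).** $\|R(\Lambda+V)-I\|_F\prec n^{1/4}$.

*Proof.* Take expectations in $G^+\nabla F(\hat\theta)=I$. By exchangeability, $(\mathbb EG^+)\Lambda+n\,\mathbb E[G^+H]=I$, with $H$ as in Lemma 4. That lemma also gives $\|\mathbb EG^+-R\|_F\prec1$.

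Let $D=\nabla\psi(Z\hat\theta)$ and $\tilde G=\nabla F_I(\hat\theta)^{-1}$. The matrix $\tilde G$ is admissible, and $\|\tilde G-G\|\prec n^{-1/2}$. By (14)–(16),

$$G^+H=\tilde GZ^\top D(I+Z\tilde GZ^\top D)^{-1}Z=\big(GZ^\top\nabla f(Z\theta)+W\big)Z,\qquad\|W\|_F\prec n^{-1/2}.$$

By (10), $\|n\,\mathbb E[G^+H]-\mathbb E[GM_1(\theta)]\|_F\prec1$. By Lemma 5, $\|\mathbb E[GM_1(\theta)]-RV\|_F\prec n^{1/4}$. ∎

A *probe of order $l$* is a random pair $(X,U)$, independent of the training set, with two properties. The matrix $X$ has at most $Kk$ rows and satisfies Assumption 1(a). The function $U$ satisfies $\sup_a|\nabla^jU(a)|/(1+|a|)^2\prec1$ for $0\le j\le l$. The two components may depend on each other.

**Lemma 7 (Gaussian predictions).** Let $\gamma\sim\mathcal N(m,C)$ be independent of everything else. For every real-valued probe $(X,h)$ of order 3,

$$|\mathbb Eh(X\hat\theta)-\mathbb Eh(X\gamma)|+|\mathbb Eh(X\theta)-\mathbb Eh(X\gamma)|\prec n^{-1/4}.$$

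*Proof.* We first prove a Stein identity for vector-valued probes of order 2:

$$\mathbb E\langle X(\hat\theta-m),U(X\hat\theta)\rangle=\mathbb E\operatorname{tr}\big(\nabla U(X\hat\theta)XCX^\top\big)+O_\prec(n^{-1/4}).\tag{17}$$

Because $X$ is independent of the training set, it shrinks any vector computed from that set by a factor $n^{-1/2}$. In particular $|X\delta|\prec n^{-1/2}$.

By Lemma 6 and (14), the vector $(R(\Lambda+V)-I)(\hat\theta-m)$ has $L^2$ norm $\prec n^{1/4}$. So we may replace $X(\hat\theta-m)$ by $XR(\Lambda+V)(\hat\theta-m)$. In the term with $V$, we replace $\hat\theta$ by $\theta$, at a cost $\prec n^{-1/2}$. In the term with $\Lambda$, we use $\Lambda\hat\theta=b-\sum_i\varphi_i(\hat\theta)$ and exchangeability. Up to $O_\prec(n^{-1/4})$, the left side of (17) becomes $T_1+T_2$, where

$$\begin{aligned}T_1&=-\mathbb E\big\langle XR\,[n\mathbb E_+\xi-n\mathbb E\xi-V(\theta-m)],\ U(X\theta)\big\rangle,\\ T_2&=-n\,\mathbb E\big\langle XR(\xi-\mathbb E\xi),\ U(X\hat\theta)-U(X\theta)\big\rangle.\end{aligned}$$

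By (10) and (16),

$$|n\mathbb E_+\xi-\bar\Xi(\theta)|+\|n\mathbb E_+\xi\xi^\top-M_2(\theta)\|_F\prec1.\tag{18}$$

Lemma 5 now shows that the bracket in $T_1$ has $L^2$ norm $\prec n^{1/4}$. Hence $T_1\prec n^{-1/4}$.

In $T_2$, we have $|XR\xi|\prec n^{-1/2}$. Also $|XR\,\mathbb E\xi|\prec n^{-1}$, since $|\mathbb E\xi|\prec n^{-1/2}$ by (10). Lemma 4(1) gives

$$U(X\hat\theta)-U(X\theta)=-\nabla U(X\theta)XG\xi+O_\prec(n^{-1}).$$

Therefore

$$T_2=\mathbb E\operatorname{tr}\big(\nabla U(X\theta)\,XG\,(n\mathbb E_+\xi\xi^\top)R^\top X^\top\big)+O_\prec(n^{-1/2}).$$

For a matrix $A$ independent of $X$, $\mathbb E\|XAX^\top\|_F^2\le\kappa^4\mathbb E\|A\|_F^2/n$. By (18) and Lemma 5, we may thus replace $n\mathbb E_+\xi\xi^\top$ by $\mathbb EM_2(\theta)$, at a cost $\prec n^{-1/4}$. Then (14), applied conditionally on $X$, replaces $G$ by $R$. Finally we replace $\nabla U(X\theta)$ by $\nabla U(X\hat\theta)$. This proves (17).

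For $s\in[0,1]$, let $\theta_s=m+\sqrt s(\hat\theta-m)+\sqrt{1-s}(\gamma-m)$ and

$$U_s(a)=\nabla h\big(\sqrt s\,a+(1-\sqrt s)Xm+\sqrt{1-s}\,X(\gamma-m)\big).$$

The pairs $(X,U_s)$ are probes of order 2, uniformly in $s$. Gaussian integration by parts shows that $2\sqrt s\,\frac d{ds}\mathbb Eh(X\theta_s)$ is the difference of the two expectations in (17) for $U_s$. Integrating over $s$ proves the claim for $\hat\theta$. The claim for $\theta$ follows from $|X\delta|\prec n^{-1/2}$. ∎

**Lemma 8 (Small residual).** For the triple $(m,C,R)$ of this section, the residual in Lemma 3 satisfies $\epsilon\prec n^{3/8}$.

*Proof.* First evaluate (4) with $\theta$ in place of $\gamma$. The first equation holds with error $\prec1$, by $\Lambda m+n\mathbb E\xi=b$ and (18). The second holds with Frobenius error $\prec n^{1/4}$, by Lemma 6. The third holds exactly.

To pass from $\theta$ to $\gamma$, apply Lemma 7 with $X=Z$ from a fresh example and the functions

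$$\sqrt n\,\langle Zu,f(a)\rangle,\qquad\sqrt n\,\langle ZAZ^\top,\nabla f(a)\rangle_F,\qquad\langle RZ^\top f(a),BRZ^\top f(a)\rangle.$$

These are probes of order 3, uniformly over fixed $|u|\le1$, $\|A\|_F\le1$ and $\|B\|\le1$. By duality, the three equations change by $\prec n^{1/4}$ in Euclidean norm, $\prec n^{1/4}$ in Frobenius norm, and $\prec n^{3/4}$ in nuclear norm. Since $\|C\|+\|R^{-1}\|\prec1$, the claim follows. ∎

## D Proofs of the Main Results

### D.1 Proof of Theorem 1

Lemma 2 gives a solution $(m',C',R')$. Lemma 3 with $k=\infty$ and $\epsilon=0$ shows that $(m',C')$ is unique. The root $\hat\theta$ was treated in Appendix A.

Fix a finite $k$, and let $\gamma$ be the Gaussian vector of Appendix C. We make three comparisons.

- By Proposition 1, $\operatorname{Err}(\hat\theta)$ equals $\operatorname{Err}(\hat\theta^{(k)})$ within $K^{O(1)}k^{-1/2}$.
- By (14) and Lemma 7 applied to $h-h(0)$, $\operatorname{Err}(\hat\theta^{(k)})$ equals $\mathbb E\operatorname{Err}(\gamma)$ within $(Kk)^{O(1)}n^{-1/5}$.
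- By Lemmas 3 and 8, there is a coupling with
$$D:=\big(\mathbb E|\gamma-\gamma'|^2/n\big)^{1/2}\lesssim(Kk)^{O(1)}n^{-1/9}+K^{O(1)}k^{-1/2}.$$
By (12) and Lemma 2, $|\mathbb E\operatorname{Err}(\gamma)-\mathbb E\operatorname{Err}(\gamma')|\le K^{O(1)}(D+D^2)$.

Take $k=\lceil n^{c_0}\rceil$ for a sufficiently small absolute constant $c_0>0$. ∎

### D.2 Proofs of Theorem 2 and Corollary 1

Equations (3) and (4) are covariant under linear changes. Suppose that (2) is multiplied on the left by an invertible $A$, and rewritten in the variable $B\theta$ with $B$ invertible. Then $(m,C,R)$ corresponds to $(Bm,BCB^\top,BRA^{-1})$.

Divide the first-order condition of (1) by $\lambda$. Assumptions 1–3 then hold with $\Lambda=I$, $b=0$ and $K^2$ in place of $K$. Remark 1 gives a solution with $R$ symmetric, hence positive definite. For such $R$, equation (3) is the first-order condition of the minimization in Theorem 2, and (4) becomes (5).

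Conversely, a solution of (5) has $R^{-1}\succeq\lambda I$, so it is admissible after rescaling. Theorem 2 now follows from Theorem 1.

For the corollary, fix a smooth nondecreasing $\sigma$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For $z\in\{0,1\}$, put

$$h_z(a)=1-\prod_{j\ne y}\sigma\big(z+(a_y-a_j)/t\big).$$

Then $\mathbf 1_{M\le-t}\le h_1\le\mathbf 1_{M\le0}\le h_0\le\mathbf 1_{M\le t}$. The first three derivatives of $h_z$ are at most $(K/t)^{O(1)}$. Apply Theorem 2 to both functions. ∎

### D.3 Proof of Theorem 3

We show that the whole trajectory, discounted in time, solves one equation of the form (2). Let $\beta=32K\kappa^2$, $\rho=(1+\eta\beta)^{-1}$ and $u^t=\rho^t\theta^t$. Then (6) reads

$$\frac{(1+\eta\beta)u^{t+1}-(1-\eta\lambda)u^t}{\eta\beta}+\frac{\rho^t}\beta\sum_i\nabla L_{i,t}(\rho^{-t}u^t)=0.$$

Adjoin the equation $u^0=\theta^0$, multiplied by $(1+\eta\beta)/(\eta\beta)$. The linear part of this system in $u=(u^0,\dots,u^T)$ is

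$$\Lambda=\frac{(1+\eta\beta)I-(1-\eta\lambda)P}{\eta\beta},$$

where $P$ is the time shift. Since $\|P\|\le1$, we have $\operatorname{sym}\Lambda\succeq I$.

A view of the stacked system consists of one view $(Z_t,\ell_t)$ from each $\nu_{i,t}$. Its matrix sends $u$ to $(a_t,a'_t)_{t<T}=(Z_tu^t,Z_tu^{t+1})_{t<T}$. Its field is

$$\psi(a,a')=\big(0,\ \beta^{-1}\rho^t\nabla\ell_t(\rho^{-t}a_t)\big)_{t<T}.$$

We check the assumptions.

- The stacked matrix $S$ is block diagonal, with blocks $S_t+S_{t-1}$, where $S_{-1}=S_T=0$. By Minkowski's inequality and a union bound over $T\le n$ steps, Assumption 1 holds with $\sqrt2\kappa$ and an enlarged sequence $(B_r)$.
- We have $\|\nabla\psi\|\le K/\beta=1/(16\cdot2\kappa^2)$. This gives the last condition of Assumption 3.
- The test function is $h(\rho^{-T}Xu^T)$, and $\rho^{-T}\le e^{\eta\beta T}$. All remaining bounds hold with $(KT/\eta)^{O(1)}e^{O(\eta\beta T)}$ in place of $K$.

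Theorem 1 therefore applies. By Remark 1, we may choose a solution whose response matrix is block lower triangular.

It remains to identify this solution. Undo the discounting by the covariance noted in Section D.2, so that row $t+1$ of the system is (6). Call the resulting response matrix $\mathbf R$, and set $R^{ts}=\eta\mathbf R^{t,s+1}$. Component $t+1$ of $\Xi$ is $\eta\xi^t$, and (3) becomes $\vartheta^t=\gamma^t-a^t$. Written in blocks, (4) is the recursion (7). ∎

## E Proofs for the Case Studies

**Proof of Corollary 2.** Assumptions 1 and 2 hold with a constant $K$, by Khintchine's inequality and Lemma 1. So it suffices to exhibit a solution of (5).

Let $\Omega=\mathbb E\,\omega\omega^\top$ and $D_x=\operatorname{diag}(x)$. Then $H=D_x\Omega D_x/n$ and $\nabla L(\theta)=H(\theta-\sqrt n\,xy/\mu_0)$. Try $R=rI$ and put

$$Q=rH(I+rH)^{-1}=D_x\,r\Omega(nI+r\Omega)^{-1}D_x.$$

A circulant matrix has constant diagonal. Hence $n\,\mathbb EQ=(\frac np\sum_jt_j)I$ and $n\,\mathbb EQ^2=\chi I$. Also $Qx=t_0x$ and $r\xi=Q(\gamma-\sqrt n\,xy/\mu_0)$.

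The second equation of (5) is the stated equation for $r$. It has a unique root by monotonicity. The first equation then gives $m=\sqrt n\,\tau w^*$. The third is

$$C=n\,\mathbb E[QCQ]+n\,\mathbb E[Qvv^\top Q],\qquad v=m-\sqrt n\,xy/\mu_0.$$

The map $C\mapsto n\,\mathbb E[QCQ]$ preserves positivity and multiplies the trace by $\chi<1$. So there is a solution $C\succeq0$, and

$$(1-\chi)\frac{\operatorname{tr}C}n=\mathbb E|Qv|^2=\tau^2\Big(\chi|w^*|^2-2t_0|w^*|^2+\frac pn\,\mathbb Ey^2\Big).$$

Theorem 2 now gives (8). ∎

**Proof of Corollary 3.** For random masking, $\mu_0=p+1$ and all other eigenvalues equal $1$. Thus $\sum_{j\ne0}t_j\to s^2$ and $\sum_{j\ne0}t_j^2\to0$.

For cutout, index the eigenvalues by $-p/2<j\le p/2$. Then $\mu_0=p$, $\mu_j=4/(p\sin^2(\pi j/p))$ for odd $j$, and the other eigenvalues vanish. Since $\mu_j\le p/j^2$ for $j\neq0$, dominated convergence gives

$$\sum_{j\ne0}t_j\to\sum_{j\in\mathbb Z\text{ odd}}\frac{4s^2}{\pi^2j^2+4s^2}=s\tanh s.$$

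Each summand $t$ satisfies $t^2=t-\frac s2\frac{dt}{ds}$, which gives the stated limit of $\sum_jt_j^2$. In both cases the right side of the equation for $s$ is strictly increasing, so the roots converge.

Now let $\lambda\downarrow0$ and $\alpha\to\infty$. In both cases $s\to\infty$, $t_0\to1$ and $\tau\sim1/\alpha$. For random masking, $\chi\to0$. For cutout, $s\sim\alpha$ and $\chi\to1/2$. The variance in (8) is asymptotic to $\mathbb Ey^2/(\alpha(1-\chi))$, which proves the claim. ∎
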